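\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{{\bf Proof.} }{\hfill$\blacksquare$}

\title{Hebbian interactions can destroy or create global synchronization in the Kuramoto model.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bronski, He, Li, Liu, Sponseller and Wolbert proved that, after doubling the angles, the Hebbian Kuramoto model on a graph has the same fixed points and Morse indices as the classical model. For identical oscillators we ask whether the equivalence extends to synchronization from almost every initial condition, with Hebbian phases compared modulo $\pi$. It does if the Hessian of the energy has nullity at most one, modulo rotation, at every fixed point where it is positive semidefinite. It fails at nullity two: we give an explicit unweighted graph on which the classical model synchronizes almost everywhere, while the Hebbian model fails on an open set for every positive damping. The dependence on the damping is also essentially arbitrary. Regard the classical model as the case of infinite damping. For any two disjoint compact subsets of $(0,\infty]$ we construct an unweighted graph that synchronizes almost everywhere for every damping in the first set and for none in the second.
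\end{abstract}

{\bf A network of identical oscillators runs downhill on an energy landscape. Letting the couplings learn by a Hebbian rule leaves the valleys and passes of this landscape intact, so one might expect it to have no effect on whether a random start is certain to end in synchrony. We show that this is false. Learning adds friction to some motions more than to others, and at a sufficiently flat pass the balance of frictions decides whether solutions slide off or come to rest. On specially built networks, changing the rate at which the couplings decay switches global synchronization on and off as many times as we like.}

\section{Introduction}

Let $G$ be a finite, simple, connected graph with $N\ge2$ vertices. The classical Kuramoto model for identical oscillators on $G$ is
\begin{equation}
\frac{d\varphi_i}{dt}=\sum_{j\sim i}\sin(\varphi_j-\varphi_i).
\label{eqn:Kur}
\end{equation}
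In its Hebbian version \cite{SYT,HNP} each edge has a coupling $\gamma_{ij}=\gamma_{ji}\in\mathbb R$ that responds to the phases and is damped at rate $\alpha>0$:
\begin{equation}
\frac{d\theta_i}{dt}=\sum_{j\sim i}\gamma_{ij}\sin(\theta_j-\theta_i),
\qquad
\frac{d\gamma_{ij}}{dt}=\cos(\theta_i-\theta_j)-\alpha\gamma_{ij}.
\label{eqn:Hebb}
\end{equation}
Bronski et al.\ \cite{B} showed that the substitution $\varphi=2\theta$ matches the fixed points of the two models and the dimensions of their unstable manifolds. Thus linear stability results for (\ref{eqn:Kur}) carry over to (\ref{eqn:Hebb}). Their numerics indicate that the basins can differ when the natural frequencies are unequal, because some Hebbian solutions drift forever. For identical oscillators every solution converges, and it is natural to hope that global results carry over too.

We say that a solution of (\ref{eqn:Kur}) {\em synchronizes} if all phase differences tend to $0$ modulo $2\pi$, and that a solution of (\ref{eqn:Hebb}) synchronizes if they tend to $0$ modulo $\pi$. One cannot ask for more in the second case, since adding $\pi$ to one phase and negating the incident couplings is a symmetry. Let $\alpha=\infty$ stand for the classical model, and define
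\[
S(G)=\{\alpha\in(0,\infty]:\ \text{Lebesgue almost every solution synchronizes}\}.
\]
So $G$ is globally synchronizing in the usual sense exactly when $\infty\in S(G)$.

The closest earlier results are the following.
\begin{itemize}
\item Ha, Noh and Park \cite{HNP} proved synchronization of (\ref{eqn:Hebb}) from restricted initial data. For a related class of plastic networks, Gushchin, Mallada and Tang \cite{GMT} gave sufficient conditions for almost sure convergence to a stable fixed point.
\item O'Keeffe \cite{OK2} and Huang \cite{Huang} showed that $\infty\in S(G)$ when the minimum degree is at least $(0.6929\ldots)(N-1)$, and that this constant is sharp. They must rule out trapping by degenerate saddles whose phases lie at the corners of a square. For the basic such saddle O'Keeffe \cite{OK1} proved that the basin has measure zero whatever the metric on the neutral directions. He also noted that a saddle with a different cubic term could trap a cone.
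\item For general gradient flows, Szafraniec \cite{Sz} and Achour, Hryniewicz and Westdickenberg \cite{AHW} give conditions, on the leading homogeneous term restricted to a sphere, for a degenerate critical point to attract an open set or a null set respectively.
\end{itemize}

We determine how much degeneracy the equivalence of \cite{B} can tolerate. If every fixed point with positive semidefinite Hessian has nullity at most one modulo rotation, then $S(G)$ is empty or all of $(0,\infty]$ (Theorem \ref{thm:one}). With nullity two one can have $S(G)=\{\infty\}$ (Theorem \ref{thm:explicit}). Our main result, Theorem \ref{thm:main}, is that $S(G)$ can be made to contain any compact subset of $(0,\infty]$ while missing any disjoint compact subset. In all of these examples synchrony is the only local minimum of the energy. We know of no earlier graph for which $S(G)$ was shown to be neither empty nor everything.

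Our local criterion, Lemma \ref{lem:local}, is a variant of the arguments in \cite{OK1,Sz,AHW}. The main work is to build graphs on which that criterion depends on $\alpha$ in a prescribed way and on which nothing else obstructs synchronization.

\section{Main Results}

We work throughout modulo common rotation of the phases. Orient the edges, and write $v_e=v_{ij}=v_j-v_i$ for an edge $e$ from $i$ to $j$. Equations (\ref{eqn:Kur}) and (\ref{eqn:Hebb}) are the Euclidean gradient descent flows of
\begin{equation}
V(\varphi)=-\sum_e w_e\cos\varphi_e,
\qquad
H(\theta,\gamma)=\frac{V(2\theta)}{4\alpha}+\frac\alpha2\sum_e\Big(\gamma_e-\frac{\cos\theta_e}{\alpha}\Big)^2,
\label{eqn:energy}
\end{equation}
where $w_e=1$. As an intermediate step we will also consider $V$ with other positive weights.

Formula (\ref{eqn:energy}) displays the correspondence of \cite{B}. The Hebbian fixed points are the {\em lifts} of the classical fixed points $\varphi^*$, given by $2\theta=\varphi^*$ and $\gamma_e=\alpha^{-1}\cos\theta_e$. A lift has the same Morse index and nullity as $\varphi^*$. Call a fixed point {\em semistable} if its Hessian is positive semidefinite. Its {\em basin} is the set of initial conditions that converge to it.

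We will use three standard facts.
\begin{itemize}
\item[(A)] For an analytic gradient flow, every bounded solution converges \cite{Loj}, and every local minimum is Lyapunov stable \cite{AK}.
\item[(B)] For a $C^2$ vector field, the union of the basins of all fixed points having an eigenvalue of positive real part is null. This follows from the center-stable manifold theorem \cite{Shub} and a countable covering.
\item[(C)] Near a fixed point of a $C^k$ field, $2\le k<\infty$, with no eigenvalue of positive real part, there are $C^{k-1}$ coordinates in which $\dot u=X(u)$ and $\dot z=\Lambda(u,z)z$. Here $X$ is the field on a center manifold, and $\Lambda(0,0)$ has its spectrum in the open left half plane \cite[Chapter 5]{SSTC}.
\end{itemize}
In (C), consider the points whose $X$-orbits stay in a neighborhood $U$ of $0$ and tend to $0$. If they form a null set for some $U$, the full basin is null. If they contain a nonempty open set for every $U$, so does the full basin.

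Since $|\gamma_e(t)|\le\max(|\gamma_e(0)|,1/\alpha)$, facts (A) and (B) give the following.

\begin{obs}\label{obs}
We have $\alpha\in S(G)$ if and only if the basins of the unsynchronized semistable fixed points have null union. If $V$ has an unsynchronized local minimum, then $S(G)=\emptyset$.
\end{obs}

This already shows that mild degeneracy does no harm.

\begin{thm}\label{thm:one}
If every semistable fixed point of (\ref{eqn:Kur}) has nullity at most one, then $S(G)=\emptyset$ or $S(G)=(0,\infty]$.
\end{thm}

\begin{proof}
We may assume that $V$ has no unsynchronized local minimum. An unsynchronized semistable point then has nullity exactly one. By the analytic splitting lemma, $V=\mathrm{const}+|z|^2+g(u)$ in local coordinates, where $u\in\mathbb R$ and $g$ is analytic and nonconstant. So these fixed points are isolated, and there are at most countably many.

Since $g$ has no local minimum at $0$, the local degree of $\nabla V$ is $0$ or $-1$. The degree of a gradient does not depend on the metric, and is unchanged by adding positive squares of new variables. By (\ref{eqn:energy}), $\nabla H$ therefore has the same degree at every lift, for every $\alpha$. This is also the degree of the scalar field $-X$ in (C). If it is $0$, then $X$ attracts from one side and the basin has interior. If it is $-1$, then $X$ repels on both sides and the basin is null. Which case occurs does not depend on $\alpha$.
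\end{proof}

At higher nullity the metric matters. Let $\varphi^*$ be semistable, and let $K\subset\mathbb R^N/\mathbb R{\bf 1}$ be the kernel of its Hessian. On $K$ define
\begin{equation}
F(v)=-\frac16\sum_ew_e\sin(\varphi_e^*)\,v_e^3,\qquad
P(v)=\sum_iv_i^2-\frac1N\Big(\sum_iv_i\Big)^2,\qquad
Q(v)=\sum_ew_e\sin^2\!\Big(\frac{\varphi^*_e}2\Big)v_e^2.
\label{eqn:forms}
\end{equation}
Thus $F$ is the cubic term of $V$ and $P$ is the Euclidean metric. At a lift, the kernel of the Hessian of $H$ consists of the vectors
\[
\delta\theta=\frac v2,\qquad \delta\gamma_e=-\frac{\sin\theta_e}{2\alpha}\,v_e,\qquad v\in K.
\]
On such a vector the cubic term of $H$ is $F(v)/4\alpha$, and the squared length is $M_s(v)/4$, where
\[
M_s=P+sQ,\qquad s=\alpha^{-2}.
\]
The classical model is the case $s=0$. Up to constant factors, then, learning keeps the cubic and changes the metric.

Call a cubic form $F$ {\em nonsingular} if its gradient has no nonzero complex root. For such an $F$ and a positive definite quadratic form $M$, put $\Psi=F-\frac12M$. Since $|\nabla F(v)|\ge c|v|^2$ for complex $v$, the complex critical points of $\Psi$ are bounded, locally uniformly in $M$. They form an algebraic set, so there are finitely many. We call $M$
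\begin{itemize}
\item {\em trapping} if $\Psi$ has a real critical point with positive definite Hessian;
\item {\em leaking} if the Hessian of $\Psi$ has a negative eigenvalue at every real critical point;
\item {\em borderline} if the dimension is two and, in some linear coordinates, $F$ and $M$ are positive multiples of $x^3+3xy^2$ and $x^2+2y^2$.
\end{itemize}
The first two conditions are open in $M$, by the implicit function theorem and by compactness respectively. A dilation of $v$ shows that none of them changes when $F$ or $M$ is multiplied by a positive constant.

\begin{lem}\label{lem:local}
Let $\varphi^*$ be semistable, with $K\ne0$ and $F$ nonsingular. If $M_s$ is trapping, then the basin of $\varphi^*$ (for $s=0$) or of each lift (for $s>0$) has nonempty interior. If $M_s$ is leaking or borderline, the basin is null.
\end{lem}

\begin{proof}
Take norms and gradients with respect to $M_s$. A center manifold, of as high a finite smoothness as we wish, is tangent to the kernel. After a constant rescaling of time the flow on it is
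\[
\dot u=-\nabla F(u)+R(u),\qquad R(u)=O(|u|^3),\qquad u\in K.
\]
Put $v=tu$ and $\tau=1/t$, and let a prime denote the derivative in $\log t$. Then
\begin{equation}
v'=-\nabla\Psi(v)+\tau^{-2}R(\tau v),\qquad \tau'=-\tau.
\label{eqn:similar}
\end{equation}
By Taylor's formula the remainder extends across $\tau=0$, with the loss of three derivatives, and it vanishes there. The fixed points of (\ref{eqn:similar}) are the points $(v^*,0)$ with $\nabla\Psi(v^*)=0$. Their eigenvalues are $-1$ and those of $-\mathrm{Hess}\,\Psi(v^*)$.

If $M_s$ is trapping, one of these points is a sink. For each small $\tau_0>0$ we obtain an open set of values $u=\tau_0v$ whose solutions remain $O(\tau_0)$ and tend to $0$. This proves the first claim.

For the second, choose a ball $U$ on which $|R|\le\frac12|\nabla F|$. Consider a nonzero solution that stays in $U$ and tends to $0$. Along it $\dot F\le-\frac12|\nabla F|^2$, so $F>0$. Using $|\nabla F|\ge cF^{2/3}$ and $|\dot u|\le\frac32|\nabla F|$, we get
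\[
\dot F\le-c_1F^{4/3},\qquad |\dot u|\le-c_2\frac{d}{dt}F^{1/3}.
\]
Hence $|u(t)|\le c_2F^{1/3}=O(1/t)$, and $v$ is bounded. Then $\Psi(v)'\le-\frac12|\nabla\Psi|^2+C\tau^2$. So $|\nabla\Psi(v)|^2$ is integrable and uniformly continuous in $\log t$, and tends to zero. Since the critical points are finite in number, $(v,\tau)$ converges to a fixed point of (\ref{eqn:similar}).

Each fixed point of (\ref{eqn:similar}) has null basin. In the leaking case this is (B). In the borderline case we may scale so that $F=\frac16(x^3+3xy^2)$ and $M_s=x^2+2y^2$. The critical points of $\Psi$ are then $(0,0)$, to which (B) applies, and $(2,0)$. With $\xi=x-2$, the equations on the invariant plane $\tau=0$ are
\[
\xi'=-\xi-\tfrac12(\xi^2+y^2),\qquad y'=-\tfrac12\xi y.
\]
This plane contains a center manifold $\xi=-\frac12y^2+O(y^4)$ of (\ref{eqn:similar}), on which $y'=\frac14y^3+O(y^4)$. It repels on both sides, so the basin is null by (C).

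Finally, let $Z$ be the set of $u_0$ whose solutions stay in $U$ and tend to $0$. Starting such a solution at time $1/\tau_0$ shows that $(u_0/\tau_0,\tau_0)$ lies in one of these null basins, for every $\tau_0\in(0,1)$. By Fubini's theorem $Z$ is null.
\end{proof}

We next examine the metrics near a borderline one. The following lemma confines the trapping metrics there to a thin cusp.

\begin{lem}\label{lem:cusp}
Let $F$ be a positive multiple of $x^3+3xy^2$, let $M=px^2+2qxy+ry^2$ be positive definite, and put $D=2p-r$.
\begin{itemize}
\item[(i)] If $q=0$ and $D>0$, then $M$ is trapping.
\item[(ii)] If $q\ne0$, $D<r$ and $D^3\le q^2(r-D)$, then $M$ is leaking.
\end{itemize}
\end{lem}

\begin{proof}
Take $F=\frac16(x^3+3xy^2)$, which is nonsingular. The critical point equations and the Hessian of $\Psi$ are
\[
x^2+y^2=2px+2qy,\qquad (x-r)y=qx,\qquad
\begin{pmatrix}x-p&y-q\\y-q&x-r\end{pmatrix}.
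\]
In case (i), the point $(2p,0)$ is critical with Hessian $\mathrm{diag}(p,D)$.

In case (ii), suppose that a critical point has positive semidefinite Hessian. Then $\xi=x-r\ge0$, and $\xi\ne0$ because $q\ne0$. Eliminating $y$ gives
\[
\xi^2(D-\xi)=q^2(r-\xi).
\]
Since $D<r$ we have $p<r$, and so $q^2<pr<r^2$. If $\xi\ge r$, then $\xi^2(\xi-D)>q^2(\xi-r)$, which is impossible. So $\xi<r$, and the equation forces $\xi<D$. But then $D^3>\xi^2(D-\xi)>q^2(r-D)$, contrary to the hypothesis.
\end{proof}

We now need a network where this cubic occurs and is the only obstacle to synchronization. Let $W_0$ be the hexagon $123456$ with the chord $14$, weighted by
\[
w_{12}=w_{23}=w_{34}=\frac{585}{512},\qquad w_{14}=\frac{125}{512},\qquad w_{45}=w_{61}=1,\qquad w_{56}=\frac{125}{44}.
\]
Put $\beta=\arcsin\frac45$ and $\eta=\pi-3\beta$, so that $\sin\eta=\frac{44}{125}$ and $\cos\eta=\frac{117}{125}$. Let $\varphi^*$ be the state whose increments along $12,23,34,45,56,61$ are
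\[
\beta,\quad\beta,\quad\beta,\quad\pi/2,\quad\eta,\quad\pi/2.
\]
We call $w_e\sin\varphi_e$ the {\em current} on $e$. A state is a fixed point exactly when current is conserved at every vertex.

\begin{lem}\label{lem:hex}
The semistable fixed points of $W_0$ are synchrony and $\pm\varphi^*$. The kernel at $\varphi^*$ consists of the vectors
\begin{equation}
(v_1,\dots,v_6)=(-6x-3y,\ -2x-3y,\ 2x-3y,\ 6x-3y,\ 0,\ 0),
\label{eqn:kernel}
\end{equation}
and on it $F=18(x^3+3xy^2)$ and $Q=81x^2+9y^2$.
\end{lem}

\begin{proof}
At $\varphi^*$ the path $1234$ carries current $468/512$, the chord carries $44/512$, and the path $4561$ carries $1$. So $\varphi^*$ is a fixed point. Its Hessian form is
\[
\frac{117}{512}\Big(3(v_{12}^2+v_{23}^2+v_{34}^2)-(v_{12}+v_{23}+v_{34})^2\Big)+\frac{117}{44}\,v_{56}^2.
\]
This is nonnegative, and vanishes exactly when $v_{12}=v_{23}=v_{34}$ and $v_{56}=0$. That gives (\ref{eqn:kernel}). Substituting into (\ref{eqn:forms}),
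\[
6F=-324x^3+(6x-3y)^3+(6x+3y)^3,\qquad Q=45x^2+\tfrac12(6x-3y)^2+\tfrac12(6x+3y)^2,
\]
as claimed.

Now take any semistable fixed point, and consider either of the paths $1234$ and $4561$. Its three edges carry a common current $I$. Put $k_e=w_e\cos\varphi_e$, so that $|k_e|=\sqrt{w_e^2-I^2}$. Varying the two interior vertices shows that $\sum k_ed_e^2\ge0$ whenever $\sum d_e=0$. Suppose that some $k_e<0$. Both outer edges have the least weight on the path, so there is another edge $e'$ with $|k_{e'}|\le|k_e|$. Take $d_e=1$, $d_{e'}=-1+\epsilon$, and the third entry $-\epsilon$. The sum is at most $-2|k_e|\epsilon+O(\epsilon^2)$, a contradiction for small $\epsilon>0$.

So all six increments can be taken in $[-\pi/2,\pi/2]$, and they have the form $b,b,b,a,\arcsin(\frac{44}{125}\sin a),a$. By reflection we may assume $b\ge0$. Conservation of current at vertex $4$ reads $512\sin a=960\sin b-500\sin^3b$. Thus $a\ge0$ and
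\begin{equation}
1-\sin a=\frac{125}{128}\Big(\sin b-\frac45\Big)^2\Big(\sin b+\frac85\Big).
\label{eqn:factor}
\end{equation}
The total angle $\Theta=3b+2a+\arcsin(\frac{44}{125}\sin a)$ must be a multiple of $2\pi$. If $b=0$ we have synchrony. Otherwise $0<\Theta<4\pi$, so $\Theta=2\pi$. Since $\Theta\le3b+\pi+\eta$, this requires $b\ge\beta$, and $b=\beta$ gives $\varphi^*$.

Suppose finally that $b=\beta+h$ with $h>0$, and put $\delta=\pi/2-a$. We have $0<\sin b-\frac45\le\frac15\min(3h,1)$, so (\ref{eqn:factor}) gives
\[
1-\cos\delta\le\tfrac{13}{128}\min(9h^2,1).
\]
In particular $\delta<\frac12$. Therefore $1-\cos\delta\ge\frac{47}{96}\delta^2$, which yields $\delta^2\le\frac{351}{188}h^2$ and $\delta\le1.4h$. The slope of $\arcsin$ on $[0,\frac{44}{125}]$ is at most $\frac{125}{117}$, so
\[
\eta-\arcsin\big(\tfrac{44}{125}\sin a\big)\le\tfrac{44}{117}(1-\cos\delta)\le0.1\,\delta.
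\]
Hence $\Theta-2\pi\ge3h-2.1\,\delta\ge0.06h>0$, a contradiction.
\end{proof}

The form $Q$ of $W_0$ has no $xy$ term, so increasing $s$ moves the metric parallel to the axis $q=0$ of the cusp. To move across the cusp we break the reflection symmetry of $W_0$.

\begin{lem}\label{lem:skew}
There is a connected graph $W$ on six vertices, with positive integer weights, whose semistable fixed points are synchrony and one pair $\pm\varphi^*$ of nullity two. In suitable coordinates $(x,y)$ on the kernel at $\varphi^*$, normalized by $v_6=0$:
\begin{itemize}
\item[(i)] $F$ is a positive multiple of $x^3+3xy^2$, and $Q$ has a nonzero $xy$ coefficient;
\item[(ii)] the forms $v_1^2,\dots,v_4^2$ span all quadratic forms, and $x^2+2y^2$ is a combination of them with strictly positive coefficients.
\end{itemize}
\end{lem}

\begin{proof}
Let $\epsilon>0$ be small, with $\tan(\epsilon/2)$ rational. Define $\varphi^*_\epsilon$ by changing the increments on $45$ and $56$ to $\pi/2-\epsilon$ and $\eta+\epsilon$. Put
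\[
t_1=\cot\epsilon,\qquad t_2=\tan(\eta+\epsilon),\qquad j=\frac1{t_1t_2},\qquad\lambda=\frac{t_2}{t_1+t_2}.
\]
Add the edge $46$ to $W_0$. Choose the weights on the triangle $456$ so that, at $\varphi_\epsilon^*$, the edge $46$ carries current $j$ while $45$ and $56$ carry $1-j$. The resulting graph $W_\epsilon$ has positive rational weights, has $\varphi^*_\epsilon$ as a fixed point, and tends to $W_0$ as $\epsilon\to0$.

The triangle contributes
\[
(1-j)\Big(\frac{v_{45}^2}{t_1}+\frac{v_{56}^2}{t_2}-\frac{(v_{45}+v_{56})^2}{t_1+t_2}\Big)\ge0
\]
to the Hessian, with equality exactly when $v_{56}=\lambda v_{46}$. So $\varphi^*_\epsilon$ is semistable, and its kernel $K_\epsilon$ is given by (\ref{eqn:kernel}) with $v_5$ replaced by $\lambda v_4$.

As $\epsilon\to0$, semistable fixed points of $W_\epsilon$ can accumulate only at those of $W_0$. Synchrony is nondegenerate, so it is the only fixed point in a neighborhood independent of $\epsilon$. The same is true of $\pm\varphi_\epsilon^*$. Indeed, let $\varphi^*_\epsilon+u+z$ be a nearby fixed point, with $u\in K_\epsilon$ and $z\perp K_\epsilon$. The component of $\nabla V=0$ orthogonal to $K_\epsilon$ gives $|z|\le C|u|^2$. The other component then gives $c|u|^2\le|\nabla F(u)|\le C|u|^3$. The constants are uniform in small $\epsilon$, so $u=z=0$. This classifies the semistable points.

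Write $T=\tan\eta=\frac{44}{117}$, so that $\lambda=T\epsilon+O(\epsilon^2)$ and $j=\epsilon/T+O(\epsilon^2)$. The triangle contributes $[1-3(1-j)\lambda(1-\lambda)]v_4^3$ to $6F$. An edge with current $I$ contributes $\frac12I\tan(\varphi_e/2)v_e^2$ to $Q$. Since $\tan(\frac\pi4+\frac\eta2)=\frac{13}9$, the triangle contributes
\[
\tfrac12\Big[\tfrac{13}9j+(1-j)(1-\lambda)^2(1-\epsilon)+O(\epsilon^2)\Big]v_4^2
\]
to $Q$. Up to $O(\epsilon^2)$ we therefore have
\[
F=18\Big(x^3+3xy^2-\tfrac34T\epsilon\,(2x-y)^3\Big),\qquad
Q=81x^2+9y^2+9\big(\tfrac1{11}-T\big)\epsilon\,(2x-y)^2.
\]
To first order, the substitution $x\mapsto x+\epsilon(ax+by)$, $y\mapsto y+\epsilon(cx+dy)$ changes $x^3+3xy^2$ by
\[
\epsilon\big[3ax^3+(3b+6c)x^2y+(3a+6d)xy^2+3by^3\big].
\]
The bracket is an invertible linear function of $(a,b,c,d)$. By the inverse function theorem, a substitution of this form brings $F$ exactly to $18(x^3+3xy^2)$. It has $b=-\frac14T+O(\epsilon)$ and $c=-\frac{11}8T+O(\epsilon)$. In the new coordinates, half the $xy$ coefficient of $Q$ is
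\[
\epsilon\big[81b+9c-18(\tfrac1{11}-T)\big]+O(\epsilon^2)=-\tfrac{157}{22}\,\epsilon+O(\epsilon^2)\ne0.
\]
This proves (i). At $\epsilon=0$ the four squares in (ii) span all quadratic forms, and
\begin{equation}
v_1^2+63v_2^2+63v_3^2+v_4^2=576(x^2+2y^2).
\label{eqn:pinned}
\end{equation}
So (ii) persists for small $\epsilon$. Fix such an $\epsilon$ and clear the denominators of the weights.
\end{proof}

It remains to remove the weights. Let $W$ be a connected graph with positive integer weights and largest weighted degree $\Delta$. Choose an integer $n\ge10\Delta$ and {\em masses} $m_i\ge1$ with $nm_i\in\mathbb Z$. Form the simple graph $G(W,m,n)$ as follows.
\begin{itemize}
\item Replace each vertex $i$ by a clique $C_i$ indexed by $\mathbb Z/n$.
\item For each edge $e$ from $i$ to $j$, join $a\in C_i$ to $a+1,\dots,a+w_e\in C_j$.
\item Attach $n(m_i-1)$ pendant vertices to one vertex of $C_i$.
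\end{itemize}
Replacing vertices by cliques is a familiar way to produce stable states \cite{TSS,Huang}. Here we also need to know that it produces no unwanted ones.

We will use the following fact twice. If two connected graphs share exactly one vertex and phases are measured from that vertex, then the energy of their union is a sum of functions of separate variables. The semistable points of the union are therefore pairs of semistable points, the kernel is the direct sum of the kernels, and $F$ and $Q$ are additive.

\begin{lem}\label{lem:simple}
The semistable fixed points of $G(W,m,n)$, and their kernel vectors, are exactly those obtained from $W$ by assigning the value at $i$ to all of $C_i$ and its pendant vertices. The forms $F$ and $Q$ are $n$ times those of $W$.
\end{lem}

\begin{proof}
The only semistable state of a single edge is synchrony, which is nondegenerate. By the preceding fact we may ignore the pendant vertices.

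Let $\varphi$ be semistable. Fix a clique $C$, and rotate so that $\sum_{a\in C}e^{\mathrm i\varphi_a}=\rho\ge0$. As in \cite{LXB}, evaluate the Hessian on the vectors $(\cos\varphi_a)$ and $(\sin\varphi_a)$, here extended by zero outside $C$, and add the results. At most $n\Delta$ edges leave $C$, so
\[
0\le\sum_{a,b\in C}\big(\cos\varphi_{ab}-\cos^2\varphi_{ab}\big)+n\Delta\le\rho^2-\frac{n^2}2+n\Delta.
\]
Hence $\rho\ge n/2\ge5\Delta$. The fixed point equation at $a\in C$ gives $\rho|\sin\varphi_a|\le\Delta$, and the diagonal entry of the Hessian gives $\rho\cos\varphi_a\ge-\Delta$. It follows that $|\varphi_a|<\frac14$ modulo $2\pi$.

The phases of each clique thus lie in an interval of length $\frac12$. Let $\bar\varphi$ be obtained by averaging them within each clique, and put $z=\varphi-\bar\varphi$. The bipartite graphs between the cliques are regular. So $\nabla V(\bar\varphi)$ is constant on cliques, and is orthogonal to $z$. Therefore
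\[
0=\langle\nabla V(\varphi)-\nabla V(\bar\varphi),z\rangle=\int_0^1\mathrm{Hess}\,V(\bar\varphi+tz)[z,z]\,dt\ge\big(n\cos\tfrac12-2\Delta\big)|z|^2,
\]
and $z=0$.

On states that are constant on cliques, $V$ is $n$ times the energy of $W$, and its gradient is constant on cliques. At such a state the Hessian preserves the space of vectors constant on cliques. By the last inequality it is positive definite on the orthogonal complement. The lemma follows.
\end{proof}

The masses affect only $P$, so we can use them to aim the line $s\mapsto P+sQ$ through the tip of the cusp. This leads to our main result.

\begin{thm}\label{thm:main}
Let $A$ and $B$ be disjoint compact subsets of $(0,\infty]$. There is a finite, simple, connected graph $G$ such that
\begin{itemize}
\item[(i)] synchrony is the only local minimum of $V$;
\item[(ii)] for every $\alpha\in A$, almost every solution synchronizes;
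\item[(iii)] for every $\alpha\in B$, a nonempty open set of initial conditions converges to an unsynchronized fixed point.
\end{itemize}
\end{thm}

\begin{proof}
Through $s=\alpha^{-2}$, regard $A$ and $B$ as compact subsets of $[0,\infty)$. If $B$ is empty, a single edge will do. Otherwise take $W$, with its forms $F$ and $Q$, from Lemma \ref{lem:skew}.

Fix $s_0\in B$, and for large $\kappa$ put
\[
P_0=\kappa(x^2+2y^2)-s_0Q.
\]
By Lemma \ref{lem:skew}(ii) we can write $P_0=\sum_{i=1}^6m_iv_i^2$ with $m_5=m_6=1$ and $m_1,\dots,m_4>1$. Consider
\[
P_0+sQ=\kappa(x^2+2y^2)+(s-s_0)Q
\]
in the notation of Lemma \ref{lem:cusp}. Its $q$ and $D$ do not depend on $\kappa$. For $s\in A$, the number $D$ is bounded and $|q|$ is bounded away from zero, while $r\to\infty$ uniformly as $\kappa\to\infty$. So we can fix $\kappa$ such that $P_0+sQ$ is leaking for all $s\in A$.

Now add a small positive multiple of $x^2$ to $P_0$, adjusting $m_1,\dots,m_4$ accordingly. This makes $P_0+s_0Q$ trapping, by Lemma \ref{lem:cusp}(i). Then perturb these masses slightly to rational values. By openness and compactness, $P_0+sQ$ is still leaking on $A$, and it is trapping on a compact neighborhood of $s_0$ in $[0,\infty)$.

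Finitely many such neighborhoods $I_1,\dots,I_k$ cover $B$. Let $m^{(j)}$ and $P_j$ be the corresponding masses and forms, and let $n\ge10\Delta$ be a common denominator of the masses. Take the $k$ graphs $G(W,m^{(j)},n)$, choose a vertex of $C_6$ in each, and identify these vertices to a single vertex $o$. Attach $L$ further pendant vertices at $o$, and call the result $G$.

By Lemma \ref{lem:simple} and the fact preceding it, $G$ has exactly $3^k$ semistable fixed points: each piece is synchronized or is in one of the states $\pm\varphi^*$. Consider one for which the set $J$ of unsynchronized pieces is nonempty. Normalize its kernel vectors by $v_o=0$, so that they vanish outside these pieces. Its cubic is a direct sum of $|J|$ copies of $nF$, once we reverse the coordinates on the pieces in state $-\varphi^*$. This cubic is nonsingular and takes negative values. In particular the fixed point is not a local minimum, which proves (i).

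As $L\to\infty$, the term $N^{-1}(\sum v_i)^2$ in (\ref{eqn:forms}) tends to zero and nothing else changes. Hence, uniformly in $s$,
\[
M_s\longrightarrow n\bigoplus_{j\in J}(P_j+sQ).
\]
For the limiting metric, $\Psi$ is a sum of functions of separate variables. So the limit is leaking for every $J$ when $s\in A$, and is trapping for $J=\{j\}$ when $s\in I_j$. There are finitely many fixed points to consider, the parameter sets are compact, and both conditions are open. So the same statements hold for one sufficiently large $L$. Lemma \ref{lem:local} and Observation \ref{obs} now give (ii) and (iii).
\end{proof}

\begin{remark}
Taking $A=[\delta,1/\delta]$ with $0<\delta<1$ and $B=\{\infty\}$ gives a graph that is not globally synchronizing in the classical model, but becomes so under Hebbian learning throughout that range of damping. Taking $A$ and $B$ to be interlaced finite sets shows that $S(G)$ can have arbitrarily many connected components.
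\end{remark}

\section{Examples}

Theorem \ref{thm:main} cannot separate the classical model from all of the Hebbian models at once, because $(0,\infty)$ is not compact. For this we use $W_0$, where the metric can be placed exactly at the tip of the cusp. Multiply its weights by $5632$, obtaining a graph $W_*$ with
\[
w_{12}=w_{23}=w_{34}=6435,\qquad w_{14}=1375,\qquad w_{45}=w_{61}=5632,\qquad w_{56}=16000.
\]
Here $\Delta=21632$, and we take $n=216320$.

\begin{thm}\label{thm:explicit}
For $m=(1,99,99,1,2400,2400)$, the graph $G=G(W_*,m,n)$ has $S(G)=\{\infty\}$. More precisely, almost every solution of (\ref{eqn:Kur}) synchronizes, while for every $\alpha\in(0,\infty)$ a nonempty open set of solutions of (\ref{eqn:Hebb}) does not. Every semistable fixed point has nullity at most two.
\end{thm}

\begin{proof}
By Lemmas \ref{lem:hex} and \ref{lem:simple}, the only unsynchronized semistable points are $\pm\varphi^*$. They have nullity two, and by reflection it suffices to treat $\varphi^*$. Its forms $F$ and $Q$ are positive multiples of $x^3+3xy^2$ and $9x^2+y^2$. From (\ref{eqn:kernel}),
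\[
\frac Pn=\sum m_iv_i^2-\frac{(\sum m_iv_i)^2}{\sum m_i}=864x^2+1800y^2-\frac{(600y)^2}{5000}=864(x^2+2y^2).
\]
So $M_0$ is borderline. For every $s>0$ the form $M_s$ has $q=0$ and $D>0$, so it is trapping. Apply Lemma \ref{lem:local} and Observation \ref{obs}.
\end{proof}

If we omit the pendant vertices, so that every $m_i=1$, the same computation gives $P/n=80x^2+12y^2$. Then $M_s$ is trapping for all $s\ge0$, and $S(G)=\emptyset$. Thus even in the classical model a simple graph can fail to be globally synchronizing although synchrony is its only local minimum. By contrast, the minimum degree thresholds for these two properties coincide \cite{OK2,Huang}.

The failure becomes overwhelmingly likely if we modify both models by holding one oscillator fixed as a pacemaker. Take $k$ copies of $G(W_*,m,n)$ with $m=(1,63,63,1,1,1)$. Identify one vertex of $C_6$ from each copy, and freeze its phase. The copies now evolve independently. The proofs of Observation \ref{obs} and Lemma \ref{lem:local} apply to each copy with $P=\sum v_i^2$, where $v$ vanishes at the pacemaker. By (\ref{eqn:pinned}) this form is borderline, and $P+sQ$ is trapping for $s>0$.

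Choose the free phases uniformly and the couplings as standard Gaussians, all independently. The classical model then synchronizes with probability one. The Hebbian model synchronizes with probability $c_\alpha^{\,k}$, where $c_\alpha<1$ is the probability for one copy. For each fixed finite $\alpha$ this is exponentially small in the number of oscillators.

\section{Conclusions}

For identical oscillators, the correspondence of \cite{B} extends to global synchronization as long as the semistable fixed points have nullity at most one, and this bound is sharp. Without such a restriction, the behavior on one compact set of damping values places no constraint on the behavior on a disjoint compact set. The reason is that the two models share their energy landscape but not their metric. A proof of classical global synchronization transfers to the Hebbian model if it excludes all unsynchronized semistable points, but the conclusion alone does not transfer.

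Our graphs are large and carefully tuned; the one in Theorem \ref{thm:explicit} has about $10^9$ vertices. We do not know the size of the smallest example. We also do not know whether, without a pacemaker, the Hebbian probability of synchronization can be arbitrarily small on a classically globally synchronizing graph.

\end{document}
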